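\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{{\sf T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle_T}
\DeclareMathOperator{\diag}{\mathsf{diag}}
\DeclareMathOperator{\col}{\mathsf{col}}

\begin{document}

\title{Time Scales That Outlive Their Clocks:\\ Least Long-Term Allan Variance and Optimal Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
This paper determines how much long-term stability a time scale loses because its clocks must be replaced.
We use the standard second-order Gaussian ensemble model, in which clocks are now replaced at known epochs, never all at once, by clocks of arbitrary unknown frequency.
For every schedule, the least worst-case Allan variance over all algorithms, including nonlinear and post-processed ones, is asymptotic to $D/3$ times the averaging time.
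Here $D$ is the minimum of an explicit quadratic cost over time-varying ensemble mean weights.
A real-time Kalman time scale attains this limit without advance notice of any replacement.
We then evaluate $D$ when the sampling interval is shorter than $\sqrt6$ times the ratio of the white to the random walk frequency noise level.
For $N$ identical clocks that serve at most $L$ epochs each, we prove a closed-form lower bound valid for all schedules.
With noise-free measurements, phase-continuous handovers, and $L$ divisible by $N$, the bound is attained by evenly staggered replacement and by no other periodic schedule.
Under the same measurement and handover assumptions, we also find the expected value of $D$, up to a factor $1+O(1/N)$, for finitely many clock types with independent random lives.
\end{abstract}}

\maketitle

\section{Introduction}

\subsection{Background}

An atomic time scale is computed from differences between clock readings, so the frequency error common to all clocks is never observed.
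Ishizaki, Kawaguchi, Yano, and Hanado \cite{eem} identify this unobservable state with an explicit ensemble mean.
They show that the constant weight with the best long-term stability, denoted by $q_\infty$, is inversely proportional to the random walk frequency noise variances, and that the standard Kalman filter \cite{brown} follows the mean with this weight.
The resulting long-term Allan variance depends on neither the white frequency noise nor the measurement noise.
Dey et al.\ \cite{dey} extend the framework to mixtures of cesium clocks and hydrogen masers.

In both works the same clocks run forever, and \cite{eem} leaves changes in the ensemble for future study.
A real time scale outlives all of its original clocks.
The frequency of each newcomer has to be learned from the incumbents, in finite time and through white frequency noise.
Once the incumbents have left, the remaining error can no longer be corrected.
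The same happens when a clock is restarted and does not return to its former frequency.
It is therefore natural to ask how stable a succession of clocks can be, and when the clocks should be replaced.

Operational algorithms have long had rules for adding and removing clocks and for responding to frequency steps \cite{weiss,levine,coleman}.
Related statistical questions arise in rotation sampling \cite{patterson} and in choosing the overlap of two satellite records \cite{weatherhead}.
We are not aware of earlier work that gives the least Allan variance under continual replacement or an optimal replacement schedule.

\subsection{Contributions}

We add unknown frequency steps at known epochs to the model of \cite{eem}, assuming that the clocks are never all replaced at once.
The results are the following.

\begin{itemize}
\item For any clock parameters, measurement noise, and schedule, we characterize the least long-term worst-case Allan variance over all algorithms by a quadratic minimization over time-varying weights.
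A real-time Kalman time scale attains it (Theorem~\ref{thm:limit}).

\item For $N$ identical clocks whose lives are bounded by a multiple of $N$ sampling intervals, we prove that even staggering is optimal among all schedules, periodic or not (Theorem~\ref{thm:stagger}).
This assumes noise-free measurements, phase-continuous handovers, and the sampling condition \eqref{eq:kappa}.
If $\sigma_1$ and $\sigma_2$ are the white and random walk frequency noise levels and $\Theta$ is the longest permitted life, then in the limit of fast sampling the optimal coefficient is
\begin{equation}\label{eq:intro}
D^\star=\frac{\sigma_2^2}{N}\left(1+\frac{1}{X\coth X-\frac{X}{N}\coth\frac{X}{N}}\right),
\qquad X:=\frac{\sigma_2\Theta}{2\sigma_1}.
\end{equation}
The first term is the value found in \cite{eem}, and the second is the cost of replacement.

\item For unequal clocks satisfying \eqref{eq:kappa}, we give an explicit lower bound.
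For finitely many clock types with independent random lives, noise-free measurements, and phase-continuous handovers, it gives the expected coefficient up to a factor $1+O(1/N)$ (Theorem~\ref{thm:random}).
\end{itemize}

Several tools are borrowed.
Theorem~\ref{thm:limit} uses the corrector method of homogenization \cite{jikov} and the decay of inverses of band matrices \cite{demko}.
Time scales built from Kalman frequency estimates go back to \cite{barnes,greenhall}, and filtering with unknown inputs to \cite{kitanidis}.
The sums of hyperbolic tangents in Section~\ref{sec:sched} also appear in the magnitude of subsets of the line \cite{leinster}.
Equal spacing is classically optimal for convex repulsive pair energies at fixed density \cite{ventevogel}.
Our cost is not a pair energy and the density of replacements is free, so Theorem~\ref{thm:stagger} needs a different argument.

\subsection{Mathematical Preliminaries}

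The all-ones vector is $\one$, the Euclidean norm is $|\cdot|$, and the inner product and norm of $\ell^2(\mathbb Z)$ are $(\cdot,\cdot)$ and $\|\cdot\|$.
For a sequence $f$, we write
\begin{align*}
\triangle f[k]&:=f[k+1]-f[k], &
\nabla^2 f[k]&:=f[k+1]-2f[k]+f[k-1],\\
\triangle_m^2 f[k]&:=f[k+2m]-2f[k+m]+f[k], &
\av{f}&:=\frac1T\sum_{k=1}^T f[k].
\end{align*}
Products of sequences are taken pointwise.
The symbol $\doteq$ means equality up to $O(1/T)$.

Let $M$ be a symmetric banded operator with $c_0I\le M\le c_1I$ on $\ell^2$, and let $f$ and $g$ be bounded sequences.
Truncating $f$ and $g$ to $[1,T]$ changes only boundedly many terms of the sums below, so
\begin{equation}\label{eq:parts}
\av{f^\T Mg}\doteq\av{g^\T Mf},\qquad
c_0\av{|f|^2}-O(1/T)\le\av{f^\T Mf}\le c_1\av{|f|^2}+O(1/T).
\end{equation}

\section{Problem Setting}

\subsection{Ensemble Clock Model with Replacement}

There are $N\ge2$ slots, each occupied by successive clocks with the same noise parameters.
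With sampling interval $\tau$ and $k\in\mathbb Z$, the model is
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
x[k+1]&=(A\otimes I_N)x[k]+(B\otimes I_N)(u[k]+s[k])+v[k]\\
y[k]&=Vh[k]+w[k],
\end{aligned}\right.
\qquad
A:=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\quad
B:=\begin{bmatrix}\tau\\1\end{bmatrix}.
\end{equation}
The state $x$ stacks the clock reading deviations $h\in\mathbb R^N$ and the frequencies, and $V:=[\,I_{N-1}\ \ {-\one}\,]$.
The noises $v$ and $w$ are independent white Gaussian processes with covariances
\[
\begin{bmatrix}\tau\Sigma_1+\frac{\tau^3}{3}\Sigma_2&\frac{\tau^2}{2}\Sigma_2\\[2pt]
\frac{\tau^2}{2}\Sigma_2&\tau\Sigma_2\end{bmatrix}
\quad\text{and}\quad R\ge0,
\]
where $\Sigma_1=\diag(\sigma_{1i}^2)$ and $\Sigma_2=\diag(\sigma_{2i}^2)$ are positive definite.
The effect of the known control input can be subtracted, so we set $u=0$ except in Section~\ref{sec:phys}.

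The only addition to the model of \cite{eem} is the step $s$.
Let $\K_i\subseteq\mathbb Z$ be the set of epochs at which the clock in slot $i$ is replaced.
Then $s_i[k]$ is an arbitrary unknown real number for $k\in\K_i$, and zero otherwise.
We call $\K=(\K_1,\ldots,\K_N)$ a \emph{schedule} if
\begin{equation}\label{eq:standing}
\K_1\cap\cdots\cap\K_N=\emptyset.
\end{equation}
This condition is needed because a step common to all slots cannot be observed.

The model describes phase-continuous handovers: the new clock takes over the reading of the old one but has an unknown rate.
Since $B$ and $AB$ span $\mathbb R^2$, a handover with unknown phase as well is described by putting two consecutive epochs in $\K_i$.
A vacancy is described by a run of consecutive epochs.

\subsection{Time Scales and the Allan Variance}

A \emph{time scale} is a sequence
\[
z[k]=h_N[k]+\varphi_k(y),\qquad k\ge0,
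\]
where $\varphi_k$ is any measurable function of the entire measurement record and may depend on the schedule.
It is \emph{real-time} if $\varphi_k$ uses only $y[0],\ldots,y[k]$ and the replacement epochs before $k$.
Its worst-case Allan variance at averaging time $m\tau$ is
\[
\sigma_{\sf A}^2(m;z):=\limsup_{T\to\infty}\ \sup_{x[0],\,s}\ \frac1T\sum_{k=0}^{T-1}\frac{\E\bigl[(\triangle_m^2z[k])^2\bigr]}{2(m\tau)^2}.
\]

It is convenient to work with $d:=\nabla^2\bigl(h+\col(w,0)\bigr)$, which satisfies $Vd=\nabla^2y$ and $d_N=\nabla^2h_N$.
Writing $v=\col(v_1,v_2)$, we obtain from \eqref{eq:model}
\[
\nabla^2h[k]=\tau s[k]+v_1[k]-v_1[k-1]+\tau v_2[k-1].
\]
Hence $d-\tau s$ is a zero-mean stationary Gaussian process with covariance operator $\tau^3\Phi$, where
\begin{equation}\label{eq:Phi}
\Phi:=\Sigma_2-\Bigl(\frac{\Sigma_1}{\tau^2}-\frac{\Sigma_2}{6}\Bigr)\nabla^2+\frac{\tilde R}{\tau^3}(\nabla^2)^2,
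\qquad \tilde R:=\diag(R,0).
\end{equation}
The blocks $\Phi_{jk}$ vanish for $|j-k|>2$.
Because $0\le-\nabla^2\le4$, we have $\Phi\ge\Sigma_2/3$.
Thus $c_0I\le\Phi\le c_1I$ for some $c_0,c_1>0$, and we write $\|p\|_\Phi^2:=(p,\Phi p)$.

\subsection{Problems to Discuss}

Without replacement, the Allan variance of the best constant-weight mean is asymptotic to $D_\infty m\tau/3$ \cite[Lemma~2]{eem}, where
\[
D_\infty:=(\one^\T\Sigma_2^{-1}\one)^{-1},\qquad q_\infty:=D_\infty\Sigma_2^{-1}\one.
\]
With replacement, a constant-weight mean inherits the unknown steps.
This leads to three questions.

\begin{itemize}
\item[\textbf{Q1}] What takes the place of $D_\infty$, and can it be attained in real time when failures are unannounced?
\item[\textbf{Q2}] Which schedule is best when service life is limited?
\item[\textbf{Q3}] How much does each clock contribute when the clocks differ and their lives are random?
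\end{itemize}

Section~\ref{sec:limit} treats \textbf{Q1}.
Section~\ref{sec:sched} evaluates the answer and treats \textbf{Q2} and \textbf{Q3}.

\section{Analysis of Long-Term Stability}\label{sec:limit}

In this section, $C$ denotes constants that depend only on $\tau$, $\Sigma_1$, $\Sigma_2$, and $R$.
In particular, they do not depend on the schedule.

\subsection{Explicit Ensemble Mean with Time-Varying Weight}

We call a bounded sequence $q:\mathbb Z\to\mathbb R^N$ \emph{admissible} if
\[
\one^\T q[k]=1\quad(k\in\mathbb Z),\qquad q_i[k]=0\quad(k\in\K_i).
\]
For such a weight, the recursion
\begin{equation}\label{eq:mean}
\nabla^2z[k]=q^\T[k]d[k]=\nabla^2h_N[k]+\sum_{i<N}q_i[k]\nabla^2y_i[k],\qquad k\ge1,
\end{equation}
started from $z[0]=h_N[0]$ and $z[1]=h_N[1]$, defines a time scale whose second differences do not involve $s$.
Define
\begin{equation}\label{eq:D}
D(\K):=\inf_{q\ \text{admissible}}\ \limsup_{T\to\infty}\av{q^\T\Phi q}.
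\end{equation}
Summation by parts gives
\[
\av{q^\T\Phi q}\doteq
\Bigl\langle q^\T\Sigma_2q+(\triangle q)^\T\Bigl(\frac{\Sigma_1}{\tau^2}-\frac{\Sigma_2}{6}\Bigr)\triangle q
+(\nabla^2q)^\T\frac{\tilde R}{\tau^3}\nabla^2q\Bigr\rangle_T .
\]
The first term is the cost minimized by $q_\infty$.
The other terms show that moving a weight converts white noise into random walk frequency noise.

Differences of admissible weights take their values in
\[
\mathcal T[k]:=\{r\in\mathbb R^N:\ \one^\T r=0,\ \ r_i=0\text{ whenever }k\in\K_i\}.
\]

\begin{lemma}\label{lem:weight}
For every schedule, there is a unique admissible $q^\star$ such that
\begin{equation}\label{eq:EL}
(\Phi q^\star)[k]\perp\mathcal T[k],\qquad k\in\mathbb Z.
\end{equation}
It satisfies $|q^\star[k]|\le C$, and every admissible $q$ satisfies
\begin{equation}\label{eq:pyth}
\av{q^\T\Phi q}\doteq\av{\mu}+\av{(q-q^\star)^\T\Phi(q-q^\star)},\qquad \mu:=q^{\star\T}\Phi q^\star .
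\end{equation}
In particular, $D(\K)=\limsup_T\av{\mu}$.
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ act at each epoch $k$ as the orthogonal projection onto $\mathcal T[k]$, and let $M:=\Pi(I-\Phi/c_1)\Pi$.
The $\ell^2$ operator norm of $M^j$ is at most $(1-c_0/c_1)^j$, and each block row of $M^j$ has at most $4j+1$ nonzero blocks.
Its $\ell^\infty$ operator norm is therefore at most $(4j+1)(1-c_0/c_1)^j$.
So $\sum_{j\ge0}M^j$ inverts $I-M$ on $\ell^\infty$ and has norm at most $C$.

By \eqref{eq:standing}, there is an admissible $q^0$ whose values are coordinate vectors.
For $q^\star=q^0+r$ with $r=\Pi r$, condition \eqref{eq:EL} reads
\[
(I-M)r=-\Pi\Phi q^0/c_1.
\]
This equation has a unique bounded solution, and the series shows that $r=\Pi r$ and $|r[k]|\le C$.
Finally, $(q-q^\star)^\T\Phi q^\star$ vanishes at every epoch by \eqref{eq:EL}.
The remaining claims follow from \eqref{eq:parts}.
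\end{IEEEproof}
\medskip

Without replacement, $q^\star=q_\infty$ and $\mu=D_\infty$.
Every weight admissible for $\K$ is also admissible for the empty schedule, and it differs from $q_\infty$ by at least $\min_iq_{\infty,i}$ at each replacement epoch.
Hence \eqref{eq:pyth} gives $D(\K)\ge D_\infty$, with strict inequality whenever replacement epochs have positive upper density.

\subsection{Approximation of Optimal Linear Estimates}

Let $a$ be a finitely supported scalar sequence.
If $\sum_ka[k]d_N[k]$ is estimated linearly from $Vd$, the error has the form $\sum_kp^\T[k]d[k]$ with $\one^\T p=a$.
The error does not involve $s$ exactly when $p$ belongs to
\[
\mathcal P(a):=\{p\in\ell^2:\ \one^\T p[k]=a[k]\text{ for all }k,\ \ p_i[k]=0\text{ for }k\in\K_i\},
\]
and its variance is then $\tau^3\|p\|_\Phi^2$.
The single weight $q^\star$ approximately solves all of these estimation problems.

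\begin{lemma}\label{lem:approx}
Let $J\subseteq\mathbb Z$ contain the support of $a$.
Let $p$ minimize $\|p\|_\Phi$ among the elements of $\mathcal P(a)$ supported in $J$.
Then
\[
\|p-aq^\star\|_\Phi^2\le C\|\triangle a\|^2.
\]
Moreover, both $\|p\|_\Phi^2$ and $\|aq^\star\|_\Phi^2$ differ from $\sum_ka^2[k]\mu[k]$ by at most $C\|\triangle a\|^2$.
\end{lemma}

\begin{IEEEproof}
The sequence $aq^\star$ is feasible.
Thus $r:=aq^\star-p$ satisfies $r[k]\in\mathcal T[k]$, and $(r,\Phi p)=0$ by minimality.
Also $(r,a\Phi q^\star)=0$ by \eqref{eq:EL}.
Therefore
\[
\|r\|_\Phi^2=\bigl(r,\Phi(aq^\star)-a\Phi q^\star\bigr)
=\sum_{|j-k|\le2}(a[k]-a[j])\,r^\T[j]\Phi_{jk}q^\star[k]
\le C\|r\|\,\|\triangle a\|.
\]
Since $\Phi\ge c_0I$, this is the first claim.
The second follows from $\|p\|_\Phi^2=\|aq^\star\|_\Phi^2-\|r\|_\Phi^2$ and the identity
\[
\|aq^\star\|_\Phi^2=\sum_ka^2[k]\mu[k]-\frac12\sum_{|j-k|\le2}(a[j]-a[k])^2\,q^{\star\T}[j]\Phi_{jk}q^\star[k],
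\]
which holds by the symmetry of $\Phi$.
\end{IEEEproof}

\subsection{Least Allan Variance and Kalman Filtering}

Let $z^\star$ be the time scale \eqref{eq:mean} with $q=q^\star$.
It needs the future schedule, since the weight of a clock must reach zero when that clock leaves.

To avoid this, for $t\ge1$ let $p^t$ be the minimizer in Lemma~\ref{lem:approx} when $J=[1,t]$ and $a$ is the indicator of $J$.
Define the \emph{Kalman time scale} by $z_{\sf K}[0]=h_N[0]$, $z_{\sf K}[1]=h_N[1]$, and
\begin{equation}\label{eq:kalman}
\triangle z_{\sf K}[t]:=\triangle h_N[0]+\sum_{k=1}^t(p^t[k])^\T d[k].
\end{equation}
The right side is $\triangle h_N[t]$ minus the minimum-variance unbiased linear estimate of $\triangle h_N[t]-\triangle h_N[0]$ from $\nabla^2y[1],\ldots,\nabla^2y[t]$.
This is the estimate computed by a Kalman filter that assigns infinite prior variance to each step.
In particular, $z_{\sf K}$ is real-time.

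\begin{theorem}\label{thm:limit}
For every schedule $\K$, every $m\ge1$, and every time scale $z$,
\begin{equation}\label{eq:lower}
\sigma_{\sf A}^2(m;z)\ge\frac{m\tau}{3}D(\K)-\frac Cm.
\end{equation}
Furthermore,
\begin{equation}\label{eq:upper}
\sigma_{\sf A}^2(m;z^\star)\le\frac{m\tau}{3}D(\K)+\frac Cm,\qquad
\sigma_{\sf A}^2(m;z_{\sf K})\le\frac{m\tau}{3}D(\K)+C\sqrt m.
\end{equation}
\end{theorem}

\begin{IEEEproof}
With $a_k[j]:=\max(m-|j-k-m|,0)$, we have
\[
\triangle_m^2z[k]=\sum_ja_k[j]\nabla^2z[j],\qquad
\|a_k\|^2=\frac{2m^3+m}{3},\qquad \|\triangle a_k\|^2=2m.
\]
Since $|\mu|\le C$, Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:avg}
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\frac{\tau^3\sum_ja_k^2[j]\mu[j]}{2(m\tau)^2}
=\Bigl(\frac m3+\frac1{6m}\Bigr)\tau D(\K).
\end{equation}

We first prove \eqref{eq:lower}.
Fix $T$.
The supremum over $x[0]$ and $s$ is at least the average under any prior.
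Let $x[0]$ and the steps be zero-mean Gaussian, independent of each other and of the noises.
Give $x[0]$ covariance $\rho'I$, and give each $s_i[k]$ with $k\in\K_i$ variance $\tau\rho$.
Then $d$ has covariance $\tau^3(\Phi+\rho P)$, where $P$ is the projection onto the coordinates $(i,k)$ with $k\in\K_i$.

Under this prior, the mean square of $\triangle_m^2z[k]$ is at least the conditional variance of $\sum_ja_k[j]d_N[j]$ given $y$.
Knowing $y$ is equivalent to knowing $Vd$ and the pair $(y[0],y[1])$.
Through $x[0]$, this pair contains an independent nondegenerate Gaussian term with covariance proportional to $\rho'$.
As $\rho'\to\infty$, the conditional variance therefore tends to that given $Vd$ alone.
Gaussian conditional expectations are linear, so the latter equals
\[
\tau^3\min\bigl\{\|p\|_\Phi^2+\rho\|Pp\|^2:\ p\in\ell^2,\ \one^\T p=a_k\bigr\}.
\]
The minimum is at most $\|a_kq^\star\|_\Phi^2$.
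As $\rho\to\infty$, the minimizers thus stay bounded in $\ell^2$, and their weak limit points lie in $\mathcal P(a_k)$.
By weak lower semicontinuity, the minimum tends to $\min_{p\in\mathcal P(a_k)}\|p\|_\Phi^2$.
By Lemma~\ref{lem:approx} with $J=\mathbb Z$, this is at least $\sum_ja_k^2[j]\mu[j]-Cm$.
Averaging over $k<T$ and using \eqref{eq:avg} proves \eqref{eq:lower}.

Next, $\E[(\triangle_m^2z^\star[k])^2]=\tau^3\|a_kq^\star\|_\Phi^2$ for all $x[0]$ and $s$.
Lemma~\ref{lem:approx} and \eqref{eq:avg} give the first bound in \eqref{eq:upper}.

Finally, let $a$ be the indicator of $[1,t]$, so that $\|\triangle a\|^2=2$.
By Lemma~\ref{lem:approx},
\[
\triangle(z_{\sf K}-z^\star)[t]=\sum_k(p^t-aq^\star)^\T[k]\,d[k]
\]
has mean square at most $C$, uniformly in $t$, $x[0]$, and $s$.
The quantity $\triangle_m^2(z_{\sf K}-z^\star)[k]$ is a signed sum of $2m$ such increments.
The triangle inequality gives $\sigma_{\sf A}(m;z_{\sf K})\le\sigma_{\sf A}(m;z^\star)+C$, and squaring proves the second bound.
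\end{IEEEproof}
\medskip

Theorem~\ref{thm:limit} answers \textbf{Q1}.
The long-term coefficient of the Kalman time scale cannot be improved by future measurements, nonlinear processing, or advance notice of failures.
The theorem also applies, conditionally, to a random schedule that is independent of the noises.

\subsection{Realization by Oscillator Frequency Regulation}\label{sec:phys}

Physical oscillators can be steered to $z_{\sf K}$, as required in \cite{eem}.
Keep $h$ and $y$ for the free-running quantities, and put $w_N:=0$.
The offset $o_i[k]:=z_{\sf K}[k]-h_i[k]-w_i[k]$ is known at epoch $k$.
An input $u_i$ adds to $h_i$ a sequence $\epsilon_i$ with $\nabla^2\epsilon_i=\tau u_i$, so $u_i[k]$ can be chosen to give $\epsilon_i[k+1]=2o_i[k]-o_i[k-1]$.
The synchronization error is then
\[
(h_i+\epsilon_i-z_{\sf K})[k+1]=d_i[k]-\nabla^2z_{\sf K}[k]-w_i[k+1].
\]
For any bounded step sequence this has bounded mean square.
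Each steered clock then has the long-term coefficient $D(\K)$.

\section{Optimal Replacement of Clocks}\label{sec:sched}

\subsection{Service Time Lost to Replacement}

From now on, we assume $\tau<\sqrt6\,\sigma_{1i}/\sigma_{2i}$ for all $i$, that is,
\begin{equation}\label{eq:kappa}
\kappa_i:=\frac{\sigma_{1i}^2}{\tau^2\sigma_{2i}^2}-\frac16>0.
\end{equation}
Put $\Psi_i:=1-\kappa_i\nabla^2$ and $\Phi_0:=\diag(\sigma_{2i}^2\Psi_i)$.
By \eqref{eq:Phi}, we have $\Phi\ge\Phi_0$, with equality if $R=0$.
Define $\gamma_i>0$ and a concave function $\eta_i$ by
\[
4\kappa_i\sinh^2(\gamma_i/2)=1,\qquad
\eta_i(\ell):=\frac{\tanh(\gamma_i\ell/2)}{\tanh(\gamma_i/2)}.
\]

Let $U_i$ be the bounded sequence with $U_i=1$ on $\K_i$ and $\Psi_iU_i=0$ off $\K_i$.
If $k$ and $k+\ell$ are consecutive elements of $\K_i$, then
\begin{equation}\label{eq:U}
U_i[k+j]=\frac{\cosh\gamma_i(j-\ell/2)}{\cosh(\gamma_i\ell/2)}\quad(0\le j\le\ell),
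\qquad \sum_{j=0}^{\ell-1}U_i[k+j]=\eta_i(\ell).
\end{equation}
On an unbounded gap $U_i$ decays exponentially, and $U_i=0$ if $\K_i$ is empty.
In all cases $0\le U_i\le1$.
Since $\Psi_iU_i$ is supported on $\K_i$ and $\Psi_i1=1$, every bounded $f$ with $f=1$ on $\K_i$ satisfies
\begin{equation}\label{eq:cap}
\av{f\,\Psi_iU_i}=\av{\Psi_iU_i}\doteq\av{U_i}.
\end{equation}
Theorem~\ref{thm:random} will justify reading $\eta_i(\ell)$ as the number of epochs lost from a life of $\ell$ epochs.

\subsection{Optimality of Even Staggering}

In this subsection the clocks are identical, and we drop the index from $\sigma_{1i}$, $\sigma_{2i}$, $\Psi_i$, $\gamma_i$, and $\eta_i$.
Let $L\ge N$ be an integer.
A schedule has \emph{lives at most $L$} if every $L$ consecutive epochs meet every $\K_i$.
Put
\[
\lambda:=\frac LN,\qquad \chi(\ell):=\frac{\ell}{\eta(\ell)},\qquad
\theta:=\frac{\eta(L)}{N\eta(\lambda)}=\frac{\chi(\lambda)}{\chi(L)}\in(0,1).
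\]
When $\lambda$ is an integer, the \emph{evenly staggered} schedule is $\K_i=i\lambda+L\mathbb Z$.

Replacing a clock early wastes part of its life, but it may improve the spacing between replacements.
The following inequality compares these effects for a single replacement.
In it, $\ell$ is the life of the new clock, and $g$ is the time until the next replacement in any slot.

\begin{lemma}\label{lem:ineq}
Let $\beta:=\theta^2\eta'(\lambda)$, and define $\alpha$ by $\alpha L-\beta\lambda=\theta(1-\theta)\eta(\lambda)$.
If $0<\ell\le L$ and $0\le g\le\ell$, then
\begin{equation}\label{eq:ineq}
\frac{\eta(\ell)}{N}-\theta^2\eta(g)\ge\alpha\ell-\beta g,
\end{equation}
with equality if and only if $(\ell,g)=(L,\lambda)$.
\end{lemma}

\begin{IEEEproof}
After scaling the arguments and the values of $\eta$, we may assume that $\eta=\tanh$.
Let $b:=\tanh\lambda$ and $b':=\tanh((N-1)\lambda)\le(N-1)b$.
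The addition formula gives $\tanh L=(b+b')/(1+bb')$, which is increasing in $b'$.
Hence $\theta\le1/(1+(N-1)b^2)$, and so
\begin{equation}\label{eq:omega}
\omega:=1-\theta-(N-1)\theta^2b^2>0.
\end{equation}

The function $G(g):=\tanh g-(1-b^2)g$ is strictly concave on $[0,\infty)$ and has its maximum at $\lambda$.
The left side of \eqref{eq:ineq} minus the right side is $\frac1N\tanh\ell-\alpha\ell-\theta^2G(g)$.
Its minimum over $0\le g\le\ell$ is attained only at $g=\min(\ell,\lambda)$ and equals
\[
F(\ell):=\tfrac1N\tanh\ell-\alpha\ell-\theta^2G(\min(\ell,\lambda)).
\]
The definition of $\alpha$ gives $F(L)=0$.
It remains to show that $F>0$ on $(0,L)$.

Put $\zeta_0:=b/\lambda<1$, so that $N\alpha=\theta(1-\theta)\zeta_0+\theta^2(1-b^2)$.
For $0<\ell\le\lambda$, the number $\zeta:=(\tanh\ell)/\ell$ lies in $[\zeta_0,1]$, and
\[
\frac{NF(\ell)}{\ell}=(1-N\theta^2)\zeta+(N-1)\theta^2(1-b^2)-\theta(1-\theta)\zeta_0.
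\]
The right side is affine in $\zeta$.
Its values at $\zeta=1$ and $\zeta=\zeta_0$ are, respectively,
\[
\omega+\theta(1-\theta)(1-\zeta_0)
\qquad\text{and}\qquad
\zeta_0\omega+(N-1)\theta^2(1-b^2)(1-\zeta_0).
\]
Both are positive by \eqref{eq:omega}, so $F>0$ on $(0,\lambda]$.
On $[\lambda,L]$, the function $F$ is concave with $F(\lambda)>0=F(L)$.
Hence it is positive on $[\lambda,L)$.
\end{IEEEproof}

\begin{theorem}\label{thm:stagger}
Consider $N\ge2$ identical clocks satisfying \eqref{eq:kappa}.
For any $R\ge0$, every schedule with lives at most $L$ satisfies
\begin{equation}\label{eq:Dstar}
D(\K)\ge D^\star:=\frac{\sigma_2^2}{N}\left(1+\frac1{\chi(L)-\chi(L/N)}\right).
\end{equation}
If $R=0$ and $N$ divides $L$, then the evenly staggered schedule attains $D^\star$.
Up to a time shift and a relabeling of slots, it is the only periodic schedule with lives at most $L$ that does so.
\end{theorem}

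\begin{IEEEproof}
For bounded vector sequences, write $[f,f']:=\frac1N\sum_i\av{f_i\Psi f_i'}$.
Let $q$ be admissible, and put $r:=\one-Nq$.
Then $\sum_ir_i=0$ at every epoch, $r_i=1$ on $\K_i$, and
\begin{equation}\label{eq:split}
\av{q^\T\Phi_0q}\doteq\frac{\sigma_2^2}{N}\bigl(1+[r,r]\bigr).
\end{equation}

Let $\K_0:=\K_1\cup\cdots\cup\K_N$, and define $U_0$ from $\K_0$ as $U_i$ was defined from $\K_i$.
Put
\[
Y_i:=\frac{U_i-\theta U_0}{1-\theta},\qquad
\bar\nu:=\frac1N\sum_{i=1}^N\av{U_i},\qquad \nu_0:=\av{U_0}.
\]
The sequences $r_i$, $U_i$, and $U_0$ all equal $1$ on $\K_i$.
Using \eqref{eq:cap} and $\sum_ir_i=0$, we obtain
\[
[r,Y]\doteq\frac{\bar\nu}{1-\theta},\qquad
[Y,Y]\doteq\frac{(1-2\theta)\bar\nu+\theta^2\nu_0}{(1-\theta)^2}.
\]
Consequently,
\begin{equation}\label{eq:dual}
[r,r]\doteq\frac{\bar\nu-\theta^2\nu_0}{(1-\theta)^2}+[r-Y,r-Y].
\end{equation}
By \eqref{eq:parts}, the last term is nonnegative up to $O(1/T)$.

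To each pair $(i,k)$ with $1\le i\le N$ and $k\in\K_i\cap[1,T]$, assign numbers $\ell$ and $g$ as follows.
Let $\ell$ be the distance from $k$ to the next element of $\K_i$.
If $i$ is the smallest slot replaced at $k$, let $g$ be the distance from $k$ to the next element of $\K_0$, and otherwise let $g=0$.
Then $g\le\ell\le L$.
By \eqref{eq:U}, the sums over all pairs satisfy
\[
\frac1T\sum\ell\doteq N,\qquad \frac1T\sum g\doteq1,\qquad
\frac1T\sum\eta(\ell)\doteq N\bar\nu,\qquad \frac1T\sum\eta(g)\doteq\nu_0.
\]
Summing \eqref{eq:ineq} therefore gives
\begin{equation}\label{eq:sum}
\bar\nu-\theta^2\nu_0\ge N\alpha-\beta-O(1/T)=\frac{1-\theta}{\chi(L)}-O(1/T).
\end{equation}
Since $(1-\theta)\chi(L)=\chi(L)-\chi(\lambda)$ and $\Phi\ge\Phi_0$, the relations \eqref{eq:split}--\eqref{eq:sum} prove \eqref{eq:Dstar}.

Now let $R=0$ and let the schedule be evenly staggered.
Summing over one period shows that $\Psi U_i=\eta(L)$ on $\K_i$ and $\Psi U_0=\eta(\lambda)$ on $\K_0$.
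Since $\eta(L)=N\theta\eta(\lambda)$, we get $\Psi\sum_iY_i=0$.
The only bounded solution of $\Psi f=0$ is zero, so $\sum_iY_i=0$.
Also $Y_i=1$ on $\K_i$.
Thus
\begin{equation}\label{eq:qopt}
q_i=\frac1N\left(1-\frac{U_i-\theta U_0}{1-\theta}\right)
\end{equation}
is admissible and has $r=Y$.
Every pair has $(\ell,g)=(L,\lambda)$, so \eqref{eq:sum} holds with equality in the limit.
Hence $D(\K)=D^\star$.

Finally, suppose that a periodic schedule has a pair with $(\ell,g)\ne(L,\lambda)$.
The strict inequality in Lemma~\ref{lem:ineq} recurs in every period, which adds a positive constant to the right side of \eqref{eq:sum}.
Equality in \eqref{eq:Dstar} thus requires all lives to equal $L$ and the replacements to occur one at a time, $\lambda$ epochs apart.
\end{IEEEproof}
\medskip

Theorem~\ref{thm:stagger} answers \textbf{Q2} for identical clocks, and \eqref{eq:qopt} is the optimal weight.
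As $\tau\to0$ with $\Theta=L\tau$ fixed, we have $\gamma/\tau\to\sigma_2/\sigma_1$, and \eqref{eq:Dstar} becomes \eqref{eq:intro}.
Letting $\sigma_2\to0$ in \eqref{eq:intro} gives
\[
D^\star\to\frac{12N\sigma_1^2}{(N^2-1)\Theta^2}.
\]
So with limited service life, the frequency of the time scale performs a random walk however small the random walk noise of its clocks may be.

\subsection{Unequal Clocks with Random Lives}

We return to unequal clocks.
Suppose that the limits $\nu_i:=\lim_T\av{U_i}$ exist, and define
\begin{equation}\label{eq:Dminus}
D_-:=\left(\sum_{i=1}^N\frac{1-\nu_i}{\sigma_{2i}^2}\right)^{-1}.
\end{equation}
The sum is positive by \eqref{eq:standing}, because $U_i\le1/\cosh\gamma_i$ off $\K_i$.

For random lives, we use the following \emph{renewal model}.
Fix a finite list of types.
Each type consists of noise levels satisfying \eqref{eq:kappa} and a life distribution on the positive integers with finite mean greater than one.
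Each slot has one of these types, and the sets of epochs at which the slots fall due are independent stationary renewal processes.
To enforce \eqref{eq:standing}, the replacement in slot $N$ is cancelled whenever all slots fall due together.
In this model, $U_i$, $\nu_i$, and $D_-$ are computed before cancellation.
If $\ell_i$ is a random life in slot $i$, then \eqref{eq:U} and the renewal reward theorem give, almost surely,
\begin{equation}\label{eq:nu}
\nu_i=\E\bigl[U_i[k]\bigr]=\frac{\E[\eta_i(\ell_i)]}{\E[\ell_i]}<1.
\end{equation}

\begin{theorem}\label{thm:random}
Assume \eqref{eq:kappa}.
For any $R\ge0$, every schedule for which the limits $\nu_i$ exist satisfies $D(\K)\ge D_-$.
In the renewal model with $R=0$,
\[
D(\K)\ge\Bigl(1-\frac cN\Bigr)D_-\quad\text{almost surely},\qquad
\E[D(\K)]\le\Bigl(1+\frac cN\Bigr)D_-,
\]
where $c$ depends only on $\tau$ and the list of types.
\end{theorem}

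\begin{IEEEproof}
Put $\tilde q_i:=D_-(1-U_i)/\sigma_{2i}^2$ and $S:=\one^\T\tilde q$, so that $\av{S}\to1$.
We have $\tilde q_i=0$ on $\K_i$ and $(\Phi_0\tilde q)_i=D_-$ off $\K_i$.
For an admissible $q$, it follows that
\begin{equation}\label{eq:point}
q^\T\Phi_0\tilde q=D_-,\qquad \tilde q^\T\Phi_0\tilde q=D_-S
\end{equation}
at every epoch.
By \eqref{eq:parts},
\begin{equation}\label{eq:expand}
\av{q^\T\Phi_0q}\doteq2\av{q^\T\Phi_0\tilde q}-\av{\tilde q^\T\Phi_0\tilde q}+\av{(q-\tilde q)^\T\Phi_0(q-\tilde q)}.
\end{equation}
The first two terms together tend to $D_-$, and the last is asymptotically nonnegative.
This proves the first claim.

Consider the renewal model.
All implied constants below are independent of $N$.
By \eqref{eq:nu}, $ND_-$ is bounded above and away from zero.
Deleting all replacements in slot $N$ cannot increase $D(\K)$.
The first claim, applied with $\nu_N$ replaced by zero, then gives
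\[
D(\K)\ge\bigl(D_-^{-1}+\sigma_{2N}^{-2}\bigr)^{-1}\ge(1-c/N)D_-.
\]

For the upper bound, note that $S[k]$ has mean one and is a sum of $N$ independent terms of size $O(1/N)$.
Thus $\E[(S-1)^2]=O(N^{-1})$ and $\E[(S-1)^4]=O(N^{-2})$, and the event $S[k]<1/2$ has probability $O(N^{-2})$.

Set $q[k]:=\tilde q[k]/S[k]$ if $S[k]\ge1/2$.
Otherwise, let $q[k]$ be the coordinate vector of the first slot that is not replaced at $k$.
This weight is admissible and jointly stationary with $\tilde q$.
In the first case, $|q-\tilde q|^2\le4|\tilde q|^2(S-1)^2$ with $|\tilde q|^2=O(N^{-1})$.
In the second case, $|q-\tilde q|=O(1)$.
Hence
\[
\E\bigl[|q[k]-\tilde q[k]|^2\bigr]=O(N^{-2}).
\]
The second identity in \eqref{eq:point} still holds.
The first can fail only at a cancellation, where $S=0$ and the discrepancy is $O(N^{-1})$.
The norm of $\Phi_0$ is bounded independently of $N$.
By Birkhoff's theorem, the averages in \eqref{eq:expand} converge almost surely and in mean.
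We conclude that $\E[D(\K)]\le D_-+O(N^{-2})$, as required.
\end{IEEEproof}
\medskip

Theorem~\ref{thm:random} answers \textbf{Q3} for large ensembles.
Slot $i$ contributes $(1-\nu_i)/\sigma_{2i}^2$ in place of $1/\sigma_{2i}^2$, and the time average of $\tilde q_i$ is proportional to this number.
For a fixed life $\Theta$ and fast sampling, the contribution is
\[
\frac1{\sigma_{2i}^2}\Bigl(1-\frac{\tanh X_i}{X_i}\Bigr),\qquad X_i:=\frac{\sigma_{2i}\Theta}{2\sigma_{1i}}.
\]
Long lives give back $q_\infty$.
Short lives give $\Theta^2/(12\sigma_{1i}^2)$ to leading order.
For equal short lives, the long-term contributions are thus proportional to $1/\sigma_{1i}^2$, which is the weighting found in \cite{eem} to be best in the \emph{short} term.

\subsection{Numerical Illustration}

Take $N=10$ copies of clock~3 in \cite[Table~1]{eem}, for which $\sigma_1/\sigma_2\approx7311$~[s], with $\tau=1$~[s] and $R=0$.
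Evaluating \eqref{eq:Dstar} gives the following ratios.
\[
\begin{array}{l|cccc}
\text{longest life }\Theta&\text{1 hour}&\text{6 hours}&\text{1 day}&\text{1 week}\\ \hline
D^\star/D_\infty&51.2&2.58&1.21&1.03
\end{array}
\]

The spacing of replacements can matter more than their number.
Identity \eqref{eq:dual} holds with any number in $(0,1)$ in place of $\theta$.
For a periodic schedule, take the limiting values of $\bar\nu$ and $\nu_0$ and use $\bar\nu/\nu_0$.
This gives
\[
\frac{D(\K)}{D_\infty}\ge1+\frac{\bar\nu\nu_0}{\nu_0-\bar\nu}.
\]
Suppose that the ten clocks are restarted daily in ten consecutive seconds.
Then $\bar\nu=\eta(L)/L$ and $\nu_0=(9+\eta(L-9))/L$, so the ratio exceeds $275$ for every algorithm.
Spreading the same restarts evenly over the day reduces it to $1.21$.

\section{Concluding Remarks}

When clocks are replaced, the weight of an explicit ensemble mean has to move, and its motion turns white noise into a random walk of the unobservable frequency.
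We have identified the least long-term Allan variance that results and shown that a real-time Kalman time scale attains it.
Under the assumptions of Theorem~\ref{thm:stagger}, we have also found the best schedule and its cost in closed form.

The results concern second-order Gaussian clocks with known noise parameters and known replacement epochs.
They treat the frequency of a new clock as completely unknown, so the lower bounds do not apply to algorithms that exploit a prior calibration of incoming clocks.
We have not determined the best schedule for unequal clocks or in the presence of measurement noise, although Theorem~\ref{thm:limit} reduces both problems to minimizing \eqref{eq:D}.
Clocks with unknown frequency drift, such as the hydrogen masers in \cite{dey}, are another natural case for further study.

\end{document}
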